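# A Short Proof of the Hayashi–Luo Condition for FDMA Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract—** Suppose that $K$ users with individual power budgets transmit over finitely many frequency tones and treat interference as noise. Hayashi and Luo proved that every sum-rate optimal power allocation is a frequency division multiple access (FDMA) allocation under three hypotheses. At every optimum, each user spends its whole budget and occupies at least $C\ge2$ tones. The normalized crosstalk coefficients exceed $1/2$. Their pairwise products exceed $\frac14(1+\frac1{C-1})^2$. We give a short, self-contained proof of this theorem, in which an averaging argument selects two users and a single perturbation of their powers increases the sum-rate. The proof needs only the product condition and the lower bound $C$ on the number of tones per user. It therefore also covers the sharper two-user theorem of Hayashi and Luo, and extends it to every $K$.

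**Index Terms—** FDMA optimality, interference channel, spectrum management, sum-rate maximization

## I. INTRODUCTION

When several links operate in one frequency band, the power that helps one link appears as noise to the others. FDMA removes this conflict by giving each tone to at most one user, at the cost of leaving each user less bandwidth. It is natural to ask how strong the crosstalk must be for this cost to be worth paying. The question is delicate because the sum-rate is not a concave function of the powers.

For a band that can be subdivided at will, Etkin, Parekh and Tse [2] showed that FDMA is optimal in flat channels when the pairwise products of the normalized crosstalk coefficients exceed $1$. Zhao and Pottie [3] obtained the same conclusion, also for frequency selective channels, when all the coefficients are at least $1/2$. Their argument splits a shared band in proportion to the users' powers, so it is unavailable when the tones are fixed.

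Fixed tones were treated by Hayashi and Luo [1]. They assume that, at every global maximum, each user spends its whole budget and occupies at least $C\ge2$ tones. Their main theorem [1, Theorem 3.1] says that every global maximum is then FDMA, provided that the crosstalk coefficients satisfy $\alpha_{lk}^n>1/2$ and

$$
\alpha_{lk}^n\alpha_{kl}^n>\frac14\Big(1+\frac1{C-1}\Big)^2
\quad\text{for all tones } n \text{ and users } k\ne l. \tag{1}
$$

Their proof, the only earlier one we know, first extracts a cycle or a path from the incidence structure of users and tones. It then constructs one perturbation for cycles, one for paths with two users, and a recursively weighted one for longer paths [1, Appendices B–D]. For $K=2$, a polynomial factorization and a further perturbation remove the hypothesis $\alpha_{lk}^n>1/2$ [1, Theorem 3.3, Appendices E–F]. Whether it can be removed for general $K$ is posed as an open question in [1, Section III-B].

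The contribution of this paper is a proof that uses one two-user perturbation in all cases, with no cycles, paths or polynomial factorization. The Hessian of the sum-rate contains a nonnegative term that the $K$-user proof of [1] discards. We keep this term and bound it by the Cauchy–Schwarz inequality. The resulting lower bound on the curvature is a sum of one term for each of the two users, so a suitable pair can be found by averaging. Since $\alpha_{lk}^n>1/2$ is not needed, the same argument proves both theorems of [1] and answers the open question.

Several ingredients come from [1]: the appeal to second order optimality, the derivative formulas, the even spreading of a power change over a user's other tones, and (for $K=2$) the scaling of a perturbation by the multipliers. The quantity $\mu_k^n$ below is the interference cost familiar from the pricing scheme of Huang, Berry and Honig [4]. No result of these papers is assumed.

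Section II sets up the problem and the optimality conditions. Section III contains the proof, and Section IV concludes. Appendix A holds a short calculation that is needed only when some coefficient is below $1/2$.

Superscripts index the tones $1,\dots,N$, and subscripts index the users $1,\dots,K$, where $K\ge2$. We omit the superscript when a single tone is under discussion. The $k$-th unit vector of $\mathbb R^K$ is $e_k$.

## II. PRELIMINARIES

### A. Channel model and the sum-rate maximization problem

Let $S_k^n$ be the power of user $k$ on tone $n$, and write $\mathbf S^n=(S_1^n,\dots,S_K^n)$. We are given noise powers $\sigma_k^n>0$, crosstalk coefficients $\alpha_{lk}^n\ge0$ and budgets $P_k>0$. Put

$$
X_k^n:=\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^nS_l^n,\qquad
f^n(\mathbf S^n):=\sum_{k}\big[\log(X_k^n+S_k^n)-\log X_k^n\big].
$$

The sum-rate maximization problem is

$$
\text{maximize } F(\mathbf S):=\sum_n f^n(\mathbf S^n)
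\quad\text{subject to } \mathbf S\ge0,\ \ \sum_nS_k^n\le P_k\ \text{ for all }k. \tag{2}
$$

For a feasible $\mathbf S$, let $\mathcal T_k:=\{n\mid S_k^n>0\}$ be the set of tones of user $k$, and let $\mathcal T^n:=\{k\mid S_k^n>0\}$ be the set of users of tone $n$.

**Definition 2.1:** Tone $n$ is *shared* if $|\mathcal T^n|\ge2$. The allocation $\mathbf S$ is *FDMA* if no tone is shared.

### B. Derivatives and optimality conditions

On each tone, define

$$
A_k:=\frac1{X_k},\qquad B_k:=\frac1{X_k+S_k},\qquad
\mu_k:=\sum_{r\ne k}\alpha_{kr}(A_r-B_r).
$$

Then $\mu_k\ge0$, with equality if no user other than $k$ occupies the tone. When the powers on the tone move in a direction $v\in\mathbb R^K$, the quantity $X_r$ changes at the rate $x_r:=\sum_{j\ne r}\alpha_{jr}v_j$. Differentiating the logarithms gives $\partial f/\partial S_k=B_k-\mu_k$ and

$$
\begin{aligned}
v^T\nabla^2f\,v&=\sum_r\big[A_r^2x_r^2-B_r^2(x_r+v_r)^2\big]\\
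&=\sum_r(A_r^2-B_r^2)x_r^2-\sum_rB_r^2v_r(v_r+2x_r).
\end{aligned} \tag{3}
$$

Let $\mathbf S$ be a local maximum of (2) at which every $\mathcal T_k$ is nonempty. User $k$ can move a little power in either direction between two tones of $\mathcal T_k$, and can lower its power on any of them. Hence there is a number $\lambda_k$ such that

$$
B_k^n-\mu_k^n=\lambda_k\ge0\qquad\text{for all }n\in\mathcal T_k. \tag{4}
$$

Moreover, suppose that $\mathbf S+t\mathbf v$ is feasible for all small $t>0$ and that $\nabla F(\mathbf S)^T\mathbf v=0$, where $\mathbf v=(v^1,\dots,v^N)$. Then Taylor's formula gives

$$
\sum_n(v^n)^T\nabla^2f^n\,v^n\le0. \tag{5}
$$

## III. SUM-RATE OPTIMALITY OF FDMA

We first bound the curvature of the rate on one tone. We then choose, by averaging, a direction that violates (5).

### A. Curvature on a single tone

**Proposition 3.1:** Suppose that, on a given tone, $\alpha_{lk}\alpha_{kl}\ge1/4$ for all $k\ne l$. Then, for any nonnegative powers,

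$$
U:=\sum_r\frac{A_r-B_r}{A_r+B_r}=\sum_r\frac{S_r}{S_r+2X_r}<1 .
$$

*Proof:* If all the coefficients are at least $1/2$, as in [1, Theorem 3.1], this holds because every denominator $S_r+2X_r$ exceeds $\sum_jS_j$. For the general case, see Appendix A. ∎

**Proposition 3.2:** Suppose that $2\sqrt{\alpha_{lk}^n\alpha_{kl}^n}\ge c\ge1$ for all $n$ and $k\ne l$. Let $\mathbf S$ be a local maximum of (2) at which every $\mathcal T_k$ is nonempty.

(a) Every $\lambda_k$ is positive, so we may define $w_k^n:=1+2\mu_k^n/\lambda_k\ge1$.

(b) Fix a tone $n$ and users $k\ne l$. Let $a,b$ be real numbers with $ab\ge0$, where $a=0$ if $n\notin\mathcal T_k$ and $b=0$ if $n\notin\mathcal T_l$. Then $v:=(a/\lambda_k)e_k-(b/\lambda_l)e_l$ satisfies

$$
v^T\nabla^2f^n\,v\ \ge\ c\,(w_k^n+w_l^n)\,ab-w_k^na^2-w_l^nb^2. \tag{6}
$$

*Proof:* On any tone and for any $v\in\mathbb R^K$, the Cauchy–Schwarz inequality gives

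$$
\Big(\sum_j\mu_jv_j\Big)^2=\Big(\sum_r(A_r-B_r)x_r\Big)^2\le U\sum_r(A_r^2-B_r^2)x_r^2 .
$$

Since $U<1$, it follows from (3) that

$$
v^T\nabla^2f\,v\ \ge\ \Big(\sum_j\mu_jv_j\Big)^2-\sum_rB_r^2v_r(v_r+2x_r), \tag{7}
$$

with strict inequality if $\sum_j\mu_jv_j\ne0$.

(a) If $\lambda_k=0$, then $\mu_k=B_k>0$ on any tone of $\mathcal T_k$. The direction $-e_k$ on that tone is feasible and has zero first derivative. By (7), its second derivative exceeds $\mu_k^2-B_k^2=0$, contrary to (5).

(b) Here $x_k=\alpha_{lk}v_l$, $x_l=\alpha_{kl}v_k$ and $v_kv_l\le0$. So the right side of (7) equals

$$
-(B_k^2-\mu_k^2)v_k^2-(B_l^2-\mu_l^2)v_l^2
+2\big(\alpha_{lk}B_k^2+\alpha_{kl}B_l^2-\mu_k\mu_l\big)|v_kv_l| .
$$

By (4), each user $j$ of the tone has $B_j-\mu_j=\lambda_j$ and $B_j+\mu_j=w_j\lambda_j$. The first two terms are therefore $-w_ka^2$ and $-w_lb^2$, which proves (6) if $ab=0$. If $ab>0$, both users occupy the tone. By the arithmetic-geometric mean inequality and $c\ge1$, the coefficient of $|v_kv_l|=ab/(\lambda_k\lambda_l)$ is then at least

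$$
\begin{aligned}
2c\,(B_kB_l-\mu_k\mu_l)
&=c\,\big[(B_k+\mu_k)(B_l-\mu_l)+(B_k-\mu_k)(B_l+\mu_l)\big]\\
&=c\,(w_k+w_l)\lambda_k\lambda_l .
\end{aligned}
$$

This gives (6). ∎

### B. Averaging over the tones

**Theorem 3.1:** Suppose that (1) holds for an integer $C\ge2$. Then every local maximum of (2) at which each user occupies at least $C$ tones is FDMA.

*Proof:* Assume that such a local maximum has a shared tone. Put

$$
c:=\min_{n,\ k\ne l}2\sqrt{\alpha_{lk}^n\alpha_{kl}^n},\qquad
\varepsilon_j:=\frac1{|\mathcal T_j|-1}.
$$

By (1), $c-1>\varepsilon_j$ for every $j$. In particular, Proposition 3.2 applies. For $n\in\mathcal T_j$, compare tone $n$ with the other tones of user $j$ by setting

$$
E_j^n:=\varepsilon_j^2\sum_{m\in\mathcal T_j}(w_j^n-w_j^m)
=\varepsilon_jw_j^n-\varepsilon_j^2\sum_{m\in\mathcal T_j\setminus\{n\}}w_j^m .
$$

*Choice of two users.* By antisymmetry, $\sum_{n\in\mathcal T_j}E_j^n=0$ for every $j$. If $j$ is alone on tone $n$, then $w_j^n=1$ is the least possible value, so $E_j^n\le0$. Hence the numbers $E_j^n$ on the shared tones have a nonnegative total, and some shared tone $n$ has $\sum_{j\in\mathcal T^n}E_j^n\ge0$. Let $k\ne l$ index the two largest terms of this sum. Their mean is at least the mean of all the terms, so

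$$
E_k^n+E_l^n\ge0. \tag{8}
$$

*The perturbation.* We let user $k$ move power onto tone $n$, and user $l$ move power off it. For $j\in\{k,l\}$ and every tone $m$, define

$$
d_j^m:=\begin{cases}1,&m=n,\\ -\varepsilon_j,&m\in\mathcal T_j\setminus\{n\},\\ 0,&m\notin\mathcal T_j,\end{cases}
\qquad
v^m:=\frac{d_k^m}{\lambda_k}\,e_k-\frac{d_l^m}{\lambda_l}\,e_l .
$$

Only positive powers change, and $\sum_md_j^m=0$. Thus $\mathbf S+t\mathbf v$ is feasible for small $t$, and $\nabla F(\mathbf S)^T\mathbf v=0$ by (4). The product $d_k^md_l^m$ equals $1$ for $m=n$ and is nonnegative for every other $m$. Sum (6) over the tones, and drop the nonnegative product terms with $m\ne n$. This yields

$$
\sum_m(v^m)^T\nabla^2f^m\,v^m
\ \ge\sum_{j\in\{k,l\}}\Big[(c-1)w_j^n-\varepsilon_j^2\sum_{m\in\mathcal T_j\setminus\{n\}}w_j^m\Big]
\ >\ E_k^n+E_l^n ,
$$

where the last step uses $c-1>\varepsilon_j$. By (8), this contradicts (5). ∎

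**Corollary 3.1:** Suppose that (1) holds for an integer $C\ge2$, and that each user occupies at least $C$ tones at every global maximum of (2). Then every global maximum is FDMA.

*Proof:* A global maximum is a local maximum, so Theorem 3.1 applies. ∎

Theorem 3.1 of [1] is this corollary with the added hypotheses that the budgets are exhausted and $\alpha_{lk}^n>1/2$. Theorem 3.3 of [1] is this corollary with the added hypotheses that the budgets are exhausted and $K=2$.

## IV. CONCLUDING REMARKS

We have derived the FDMA optimality theorems of Hayashi and Luo from one curvature bound and one averaging step. When each user occupies at least $C\ge2$ tones, the product condition (1) suffices for any number of users. Exhaustion of the budgets need not be assumed, since it follows from $\lambda_k>0$.

As in [1], the bound $C$ is a hypothesis on the maximizer. The argument concerns the unweighted sum-rate, and it uses strong coupling between all pairs of users. It would be interesting to know what remains true on fixed tones when only some pairs are strongly coupled, a situation studied for the continuous model in [3].

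## APPENDIX A
## PROOF OF PROPOSITION 3.1

The proposition is a variant of a known fact about positive matrices with $m_{kl}m_{lk}=1$ for all $k,l$: the reciprocals of the column sums add up to at most $1$ (see Stein and Mizzi [5]). We prove it directly.

Put $Y_r:=S_r+2X_r$ and $u_r:=S_r/Y_r$, so that $U=\sum_ru_r$. We may assume $U>0$. Since $\sigma_r>0$,

$$
Y_r>u_rY_r+2\sum_{j\ne r}\alpha_{jr}u_jY_j .
$$

Multiplying by $u_r/Y_r$ and summing over $r$ gives

$$
U>\sum_ru_r^2+2\sum_{j<r}u_ju_r\Big(\alpha_{jr}\frac{Y_j}{Y_r}+\alpha_{rj}\frac{Y_r}{Y_j}\Big)\ge U^2,
$$

because each expression in parentheses is at least $2\sqrt{\alpha_{jr}\alpha_{rj}}\ge1$. Hence $U<1$. ∎

## REFERENCES

[1] S. Hayashi and Z.-Q. Luo, "Spectrum management for interference-limited multiuser communication systems," *IEEE Transactions on Information Theory*, vol. 55, no. 3, 2009.

[2] R. Etkin, A. Parekh, and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE Journal on Selected Areas in Communications*, vol. 25, no. 3, 2007.

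[3] Y. Zhao and G. J. Pottie, "Optimal spectrum management in multiuser interference channels," arXiv:1102.3758, 2011.

[4] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE Journal on Selected Areas in Communications*, vol. 24, no. 5, 2006.

[5] W. E. Stein and P. J. Mizzi, "The harmonic consistency index for the analytic hierarchy process," *European Journal of Operational Research*, vol. 177, no. 1, 2007.
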